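\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=0.8in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\mathbf{P}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The total variation distance between\\ high-dimensional Gaussians,\\ near zero and near one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For any two Gaussians in any dimension, we show that one saddlepoint formula determines both their total variation distance and one minus this distance, up to universal constant factors. When the means agree, the factor for the second quantity is $e/\sqrt2<1.93$. The same bounds hold if the two densities carry arbitrary weights, and in that generality this factor is the best possible for the formula.
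\end{abstract}

\section{Introduction}

Many questions in high-dimensional statistics come down to how well two Gaussians can be told apart. Write $\ncal(\mu,\Sigma)$ for the Gaussian on $\R^d$ with mean $\mu$ and covariance matrix $\Sigma$. Throughout, $P=\ncal(\mu_1,\Sigma_1)$ and $Q=\ncal(\mu_2,\Sigma_2)$ are distinct and nonsingular, with densities $p$ and $q$. Singular Gaussians bring nothing new: either the two laws are mutually singular, or they are nonsingular on a common affine subspace. The total variation distance and its complement are
\[
\TV(P,Q)=\int (q-p)_+,\qquad 1-\TV(P,Q)=\int\min\{p,q\}.
\]
The complement is the smallest sum of the two error probabilities in a test of $P$ against $Q$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I_d$, and let $\rho^2\coloneqq\sum_i\lambda_i^2$. Devroye, Mehrabian and Reddad~\cite[Theorem~1.1]{DMR} proved that if $\mu_1=\mu_2$, then
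\begin{equation}\label{dmr}
\frac1{100}\le\frac{\TV(P,Q)}{\min\{1,\rho\}}\le\frac32 .
\end{equation}
For small $\rho$, a bound of this kind goes back to Barsov and Ul'yanov~\cite{BU}. Once $\rho\ge1$, as is typical in high dimension, \eqref{dmr} says only that the distance is at least $1/100$. The question is then how close the distance is to one. In this note we give bounds that are tight up to constant factors at both ends of the scale.

We also allow a weight $\gamma>0$. Define the \emph{overlap} and the \emph{excess}
\[
O_\gamma\coloneqq\int\min\{\gamma p,q\},\qquad D_\gamma\coloneqq\int(q-\gamma p)_+=1-O_\gamma ,
\]
so that $D_1=\TV(P,Q)$ and $O_1=1-\TV(P,Q)$. The number $O_\gamma/(1+\gamma)$ is the Bayes error under prior odds $\gamma:1$. The excess is the hockey-stick divergence, which defines approximate differential privacy; see~\cite{Alghamdi,SV}.

With $\Sigma(s)\coloneqq s\Sigma_1+(1-s)\Sigma_2$ and $v\coloneqq\mu_1-\mu_2$, let
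\[
M(s)\coloneqq\int p^{1-s}q^s
=\frac{\det(\Sigma_1)^{s/2}\det(\Sigma_2)^{(1-s)/2}}{\det(\Sigma(s))^{1/2}}
\exp\Big(-\frac{s(1-s)}2\,v^{\mathsf T}\Sigma(s)^{-1}v\Big),\qquad 0\le s<s_{\max}.
\]
Here $s_{\max}=1+1/\max_i\lambda_i$ if some $\lambda_i$ is positive, and $s_{\max}=\infty$ otherwise. Put
\[
F(s)\coloneqq\log\frac{\gamma^{1-s}M(s)}{|s(1-s)|},\qquad
A(s)\coloneqq\frac{e^{F(s)}}{\sqrt{F''(s)}} .
\]
The function $F$ has a unique minimizer $s_0$ on $(0,1)$. If $D_\gamma>0$, which is always the case for $\gamma=1$, it also has a unique minimizer $s_1$ on $(1,s_{\max})$. We assume $D_\gamma>0$ whenever $s_1$ appears.

We begin with the setting of~\eqref{dmr}.

\begin{theorem}[Bounds at both ends, for a common mean]\label{thm:same}
If $\mu_1=\mu_2$, then for every $\gamma>0$,
\[
\frac1e\le\frac{O_\gamma}{A(s_0)}\le\frac1{\sqrt2}
\qquad\text{and}\qquad
\frac1{\sqrt{\pi e}}\le\frac{D_\gamma}{A(s_1)}\le2.3 .
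\]
The constants $1/e$, $1/\sqrt2$ and $1/\sqrt{\pi e}$ are best possible. For $\gamma=1$ alone, $1/\sqrt2$ is still best possible, $1/e$ cannot be raised by $3\%$, and $2.3$ cannot be replaced by a number below $1$.
\end{theorem}

For $\gamma=1$, the upper and lower bounds on $\TV(P,Q)$ differ by a factor less than $6.8$, against $150$ in~\eqref{dmr}. Those on $1-\TV(P,Q)$ differ by a factor less than $1.93$. The theorem implies the lower bound in~\eqref{dmr}, which is the harder half of that result; see the end of Section~\ref{sec:same}. We have not determined the best constant in place of $2.3$.

To our knowledge, no earlier published bound determines $1-\TV(P,Q)$ up to a universal factor. The Hellinger bounds $M(1/2)^2/2\le O_1\le M(1/2)$ (see~\cite{LY}) can be exponentially far apart in $d$. Chernoff's bound $O_1\le\min_{[0,1]}M$ has the right exponent for $n$-fold products~\cite{Chernoff}, so any constant-factor formula must in effect perform a minimization like ours. But for such products it is too large by a factor of order $\sqrt n$, by the theorem of Bahadur and Rao~\cite{BR}.

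The expression $A/\sqrt{2\pi}$ is not new. It is the saddlepoint approximation of Daniels~\cite{Daniels}, with the poles moved into the exponent as in Helstrom~\cite{Helstrom}. Alghamdi et al.~\cite{Alghamdi} applied it to the hockey-stick divergence of many-fold compositions. It is usually justified by a central limit theorem. What is new here is that for Gaussians its relative error is bounded with no condition on the dimension, the spectrum or the weight.

Different means affect only the lower constants, which we do not claim to be optimal in this case.

\begin{theorem}[Bounds at both ends, for arbitrary means]\label{thm:general}
For all $\mu_1,\mu_2$ and every $\gamma>0$,
\[
\frac1{\sqrt{12}}\le\frac{O_\gamma}{A(s_0)}\le\frac1{\sqrt2}
\qquad\text{and}\qquad
\frac15\le\frac{D_\gamma}{A(s_1)}\le2.3 .
\]
\end{theorem}

Arbas, Ashtiani and Liaw~\cite[Theorem~1.8]{AAL} extended~\eqref{dmr} to different means, with constants $1/200$ and $1/\sqrt2$, assuming $\TV(P,Q)<1/600$. Avital, Kontorovich, Vershynin and Zou~\cite{AKVZ} characterized the distance between arbitrary product measures up to universal constants. Bhattacharyya, Feng and Srivastava~\cite{BFS} compute $\TV(P,Q)$ to relative error $\varepsilon$ at a cost polynomial in $1/\varepsilon$. In all three results the error is relative to the distance, not to its complement.

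Our proof also shows when the formula becomes exact. Let $\delta(s)$ be the distance from $s$ to the set $\{0,1\}\cup\{1+1/\lambda_i:\lambda_i\ne0\}$, and define
\[
\kappa(s)\coloneqq\delta(s)^2F''(s),\qquad
\ell(\kappa)\coloneqq\frac{\kappa^{\kappa-1/2}e^{-\kappa}}{\Gamma(\kappa)} .
\]
The number $\kappa(s)$ plays the role of an effective dimension.

\begin{theorem}[Bounds in terms of the effective dimension]\label{thm:kappa}
Suppose $\mu_1=\mu_2$. Let $(T,s)$ be $(O_\gamma,s_0)$ or $(D_\gamma,s_1)$, and let $\kappa=\kappa(s)$. Then
\[
\ell(\kappa)\le\frac{T}{A(s)}\le\frac{\sqrt\kappa\;\Gamma((\kappa-1)/2)}{2\sqrt\pi\;\Gamma(\kappa/2)},
\]
where the upper bound requires $\kappa>1$. In particular, if $\kappa>2$, then
\[
e^{-1/(12\kappa)}\le\frac{\sqrt{2\pi}\,T}{A(s)}\le\sqrt{\frac\kappa{\kappa-2}} .
\]
\end{theorem}

Section~\ref{sec:prelim} collects known tools and writes each of the ratios above as the density of a standardized random variable at its mean. Theorems~\ref{thm:same}, \ref{thm:kappa} and~\ref{thm:general} are then proved in Sections~\ref{sec:same}, \ref{sec:kappa} and~\ref{sec:general}, respectively.

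\section{Preliminaries}\label{sec:prelim}

\paragraph{Normal form and the two minimizers.}
An invertible affine map applied to both laws changes none of our quantities. So we assume
\[
P=\ncal(0,I_d),\qquad Q=\ncal(m,\diag(1+\lambda_1,\dots,1+\lambda_d)),
\]
with $m=0$ when the means agree. Since $\log M$ is convex, $F$ is strictly convex on $(0,1)$ and on $(1,s_{\max})$. It tends to infinity at $0$, at $1$, and at $s_{\max}$ if this is finite. If $s_{\max}=\infty$ and $D_\gamma>0$, then $\gamma^{1-s}M(s)=\int q\,(q/\gamma p)^{s-1}$ grows at least exponentially, and again $F\to\infty$. Thus $s_0$ and $s_1$ exist and are unique.

\paragraph{Log-concave functions.}
By Pr\'ekopa's theorem~\cite{Prekopa}, integrating a log-concave function over some of its variables gives a log-concave function. In particular, convolution preserves log-concavity. We also need the following result.

\begin{proposition}[Fradelizi~\cite{Fradelizi}]\label{prop:frad}
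If $f$ is a log-concave density on $\R$ with mean zero and variance $\sigma^2$, then $1/\sqrt{12}\le\sigma f(0)\le1/\sqrt2$.
\end{proposition}

\paragraph{Fourier formulas.}
Let $W$ have finite variance and characteristic function $\varphi$. Then
\begin{equation}\label{absmoment}
\E|W|=\frac2\pi\int_0^\infty\frac{1-\Re\varphi(t)}{t^2}\,dt .
\end{equation}
If $\varphi$ is integrable, then $W$ has a continuous density $f$, and
\begin{equation}\label{inversion}
f(0)=\frac1\pi\int_0^\infty\Re\varphi(t)\,dt,\qquad
\p{W>0}=\frac12+\frac1\pi\int_0^\infty\frac{\Im\varphi(t)}t\,dt .
\end{equation}

\paragraph{The gamma function.}
We use two classical formulas from~\cite[Chapter~XII]{WW}. Binet's formula says that $-\log(\sqrt{2\pi}\,\ell(\kappa))$ is decreasing in $\kappa$ and lies between $0$ and $1/(12\kappa)$. Hence $\ell$ is increasing. Note that $\ell(1/2)=1/\sqrt{\pi e}$ and $\ell(1)=1/e$.

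For $0<y<\pi$ let $h(y)\coloneqq1-y\cot y+\log(y/\sin y)$. Then
\begin{equation}\label{hprime}
y\,h'(y)=(1-y\cot y)^2+y^2,
\end{equation}
and $h$ increases from $0$ to $\infty$. Take Hankel's integral $1/\Gamma(\kappa)=\frac1{2\pi i}\int e^tt^{-\kappa}dt$ along the path $t=\kappa w$, where $w=y\cot y+iy$ and $|y|<\pi$. On this path $w-\log w=1-h(|y|)$, so
\begin{equation}\label{hankel}
\frac1\pi\int_0^\pi e^{-\kappa h(y)}\,dy=\frac{\ell(\kappa)}{\sqrt\kappa}.
\end{equation}

\paragraph{Gaussian quadratics.}
By a \emph{Gaussian quadratic} we mean a finite sum
\begin{equation}\label{quadratic}
W=\sum_j\Big(\frac{a_j}2(g_j^2-1)+b_jg_j\Big),
\end{equation}
with independent standard normal $g_j$, that has a bounded continuous density $f$. It is \emph{central} if $a_jb_j=0$ for all $j$. The $j$th term has variance $v_j=a_j^2/2+b_j^2$, and we put $\sigma^2=\sum_jv_j$. Near zero, the function $K(z)=\log\E e^{zW}$ equals
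\begin{equation}\label{cgf}
K(z)=\frac12\sum_j\Big(-\log(1-a_jz)-a_jz+\frac{b_j^2z^2}{1-a_jz}\Big)=\int\frac{z^2}{1-tz}\,d\nu(t).
\end{equation}
Here $\nu\coloneqq\frac12\sum_j\big(|t|\mathbf 1_{I_j}(t)\,dt+b_j^2\delta_{a_j}\big)$, and $I_j$ is the closed interval with endpoints $0$ and $a_j$. This formula continues $K$ analytically to the upper half-plane, and $\varphi(t)=e^{K(it)}$. The measure $\nu$ has mass $\sigma^2/2$. It is carried by the interval $I=\bigcup_jI_j$, which contains $0$, and
\begin{equation}\label{dominate}
d\nu(t)\ge\tfrac12|t|\,dt\quad\text{on }I .
\end{equation}

Adding an independent term $\varepsilon g_0$ to $W$ makes $\nu(\{0\})>0$. It preserves centrality and $\max_j|a_j|$. As $\varepsilon\to0$, the new values of $\sigma$, $f(0)$ and $\p{W\le0}$ converge to the old ones. We refer to this step as \emph{smoothing}.

\paragraph{Exponential tilting.}
Let $(T,s)$ be $(O_\gamma,s_0)$ or $(D_\gamma,s_1)$. Let $X$ have density $p^{1-s}q^s/M(s)$, and let $E_1,E_2$ be standard exponential variables, all three independent. Define
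\begin{equation}\label{W}
L\coloneqq\log\frac q{\gamma p},\qquad W\coloneqq L(X)-\frac{E_1}s+\frac{E_2}{1-s}.
\end{equation}

\begin{proposition}\label{prop:tilt}
The variable $W$ in~\eqref{W} is a Gaussian quadratic with $\sigma^2=F''(s)$, and
\[
T/A(s)=\sigma f(0).
\]
It is central if $\mu_1=\mu_2$. Moreover, $\kappa(s)=\sigma^2/\max_ja_j^2$, and we have $\kappa(s_0)\ge1$ and $\kappa(s_1)\ge1/2$.
\end{proposition}

\begin{proof}
For real $z$ near zero,
\[
\E e^{zW}=\frac{\gamma^{-z}M(s+z)}{M(s)}\cdot\frac s{s+z}\cdot\frac{1-s}{1-s-z}=e^{F(s+z)-F(s)}.
\]
So $W$ has mean $F'(s)=0$ and variance $F''(s)$.

The variable $E_1/s-E_2/(1-s)$ has the bounded continuous density $|s(1-s)|e^{-sx}\psi(e^x)$, where $\psi(r)=\min\{1,r\}$ if $s<1$ and $\psi(r)=(r-1)_+$ if $s>1$. Hence $f$ is bounded and continuous, and
\[
f(0)=\frac{|s(1-s)|}{M(s)}\int p^{1-s}q^se^{-sL}\psi(e^L)=e^{-F(s)}\int\gamma p\,\psi\Big(\frac q{\gamma p}\Big)=e^{-F(s)}\,T .
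\]

The coordinates of $X$ are independent Gaussians with variances $(1+\lambda_i)/(1+(1-s)\lambda_i)$. They are centered if $m=0$. The quadratic part of $L(x)$ is $\frac12\sum_i\lambda_ix_i^2/(1+\lambda_i)$, and $L$ has no linear part if $m=0$. A standard exponential variable has the law of $(g^2+g'^2)/2$. Therefore $W$ has the form~\eqref{quadratic}, with coefficients
\begin{equation}\label{coeffs}
a_i=\frac{\lambda_i}{1+(1-s)\lambda_i}\quad(1\le i\le d),\qquad-\frac1s\ \text{ twice},\qquad\frac1{1-s}\ \text{ twice},
\end{equation}
and all $b_j$ vanish if $m=0$. This list shows that $\max_j|a_j|=1/\delta(s)$, and so $\kappa(s)=\sigma^2/\max_ja_j^2\ge1/2$. Since $\lambda_i>-1$, no point $1+1/\lambda_i$ lies in $[0,1]$. Thus for $s<1$ the largest $|a_j|$ occurs at least twice, and $\kappa(s)\ge1$.
\end{proof}

\section{The case of a common mean: proof of Theorem~\ref{thm:same}}\label{sec:same}

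The proof uses five lemmas. Only Lemma~\ref{lem:sharp} needs the means to agree. The first lemma says that the two exponential terms in~\eqref{W} make up for the failure of chi-square densities to be log-concave.

\begin{lemma}\label{lem:logconcave}
Let $W$ be given by~\eqref{W}. If $s<1$, its density is log-concave. If $s>1$, its distribution function is log-concave.
\end{lemma}

\begin{proof}
Write $L=L^++L^-$, where $L^+$ is a convex function of the coordinates with $\lambda_i\ge0$, and $L^-$ is a concave function of the others. Then $L^+(X)$ and $L^-(X)$ are independent.

The density of $X$ is proportional to $pe^{sL}$. So the density of $W^-\coloneqq L^-(X)-E_1/s$ at $x$ is
\[
s\,\E\big[e^{-s(L^-(X)-x)}\mathbf 1\{L^-(X)\ge x\}\big]=\text{const}\cdot e^{sx}\,P\{L^-\ge x\}.
\]
The set $\{(\xi,x):L^-(\xi)\ge x\}$ is convex and $p$ is log-concave. By Pr\'ekopa's theorem, this density is log-concave.

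Suppose $s<1$. The density of $X$ is also proportional to $qe^{-(1-s)L}$. So $W^+\coloneqq L^+(X)+E_2/(1-s)$ has density proportional to $e^{-(1-s)x}Q\{L^+\le x\}$, which is log-concave for the same reason. Hence the independent sum $W=W^++W^-$ has a log-concave density.

Suppose $s>1$. Then $W^--E_2/(s-1)$ has a log-concave density, and by Pr\'ekopa's theorem $L^+(X)$ has a log-concave distribution function. The convolution of these two functions is the distribution function of $W$.
\end{proof}

Next we move the integrals in~\eqref{inversion} to a curve on which $K$ is real. Tang~\cite{Tang} used this device for sums of exponential variables. Locating the curve on circles about the origin follows Kwa\'snicki's study~\cite{Kwasnicki} of the spine of a Rogers function.

\begin{lemma}\label{lem:curve}
Let $W$ be a Gaussian quadratic with $\nu(\{0\})>0$. There is a smooth curve $z(u)$, $u>0$, in the open upper half-plane such that $z(0+)=0$, $K(z(u))=-u$, and
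\[
f(0)=\frac1\pi\int_0^\infty e^{-u}\Im z(u)\,du,\qquad
\p{W>0}=\frac1\pi\int_0^\infty e^{-u}\arg z(u)\,du .
\]
\end{lemma}

\begin{proof}
For $z=x+iy$ with $|z|=r$ and $y>0$, formula~\eqref{cgf} gives $\Im K(z)=yJ_r(x)$, where
\[
J_r(x)\coloneqq\int\frac{2x-tr^2}{1-2tx+t^2r^2}\,d\nu(t).
\]
The integrand has $x$-derivative $2/(1-2tx+t^2r^2)^2>0$. As $x\uparrow r$, monotone convergence gives
\[
J_r(x)\to\int\frac{r(2-tr)}{(1-tr)^2}\,d\nu(t).
\]
This limit is positive if $\max I<2/r$. Otherwise $1/r$ is interior to $I$, and the limit is $+\infty$ by~\eqref{dominate}. Symmetrically, $J_r(x)<0$ for $x$ near $-r$.

So each upper semicircle $|z|=r$ contains exactly one point $\zeta(r)$ at which $K$ is real, and $\zeta$ is smooth by the implicit function theorem. We have $K'(\zeta(r))\ne0$ because $J_r'>0$, and $\zeta'(r)\ne0$ because $|\zeta(r)|=r$. Hence the real function $u(r)\coloneqq-K(\zeta(r))$ has nonvanishing derivative, and $u(0+)=0$.

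Let $c=\nu(\{0\})$. By dominated convergence, $K(z)/z^2\to c$ as $|z|\to\infty$, uniformly in the sector $\pi/3\le\arg z\le2\pi/3$. For large $r$, therefore, $\Im K$ has opposite signs on the two sides of the sector, so $\zeta(r)$ lies inside it. Also $\Re K(z)\le-c|z|^2/4$ for large $z$ in the sector. Thus $u(r)$ increases from $0$ to $\infty$, and we let $z(u)$ be the curve $\zeta$ parametrized by $u$.

The integrals in~\eqref{inversion} are the imaginary parts of $\int e^{K(z)}dz$ and $\int e^{K(z)}dz/z$ along the positive imaginary axis. By Cauchy's theorem, we may replace the segment from $ir$ to $iR$ by three pieces: the circular arc from $ir$ to $\zeta(r)$, the curve from $\zeta(r)$ to $\zeta(R)$, and the circular arc from $\zeta(R)$ to $iR$. Let $r\to0$ and $R\to\infty$. The outer arc contributes $o(1)$ to both integrals. The inner arc contributes $o(1)$ to the first and $\arg\zeta(r)-\pi/2+o(1)$ to the second. The curve contributes $\int e^{-u}\,d\Im z(u)$ and $\int e^{-u}\,d\arg z(u)$. Integrating by parts gives both formulas; in the second, the boundary term cancels $\arg\zeta(r)$.
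\end{proof}

\begin{lemma}\label{lem:geometry}
In Lemma~\ref{lem:curve}, let $\alpha(u)\coloneqq|\arg z(u)-\pi/2|$. Then
\[
|z(u)|\ge\sqrt{2u}/\sigma\qquad\text{and}\qquad\alpha(u)\tan\alpha(u)\le u .
\]
\end{lemma}

\begin{proof}
Write $\omega=1/z(u)=k-i\eta$, so that $\eta>0$ and $\tan\alpha=|k|/\eta$. Let $d\tilde\nu(t)=d\nu(t)/|\omega-t|^2$. By~\eqref{cgf}, the equation $K(z(u))=-u$ reads $\int(\bar\omega-t)\,d\tilde\nu=-u\omega$. Its imaginary part says that $\tilde\nu$ has mass $u$. Its real part then says that $\tilde\nu$ has barycenter $2k$. By Jensen's inequality,
\[
\frac{\sigma^2}2=\int|\omega-t|^2\,d\tilde\nu\ge u\,|\omega-2k|^2=\frac u{|z(u)|^2}.
\]
The interval $I$ contains both $0$ and the barycenter $2k$, so~\eqref{dominate} gives
\[
u\ge\frac12\int_0^{2|k|}\frac{t\,dt}{\eta^2+(t-|k|)^2}=\frac{|k|}\eta\arctan\frac{|k|}\eta=\alpha\tan\alpha .\qedhere
\]
\end{proof}

Tang~\cite[Theorem~3]{Tang} proved that $\sigma f(0)\ge1/e$ for weighted sums of centered exponential variables. The next lemma adapts his comparison argument to chi-square terms and keeps track of $\kappa$.

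\begin{lemma}\label{lem:sharp}
Let $W$ be a central Gaussian quadratic with some $a_j\ne0$, and let $\kappa=\sigma^2/\max_ja_j^2$. Then $\sigma f(0)\ge\ell(\kappa)$.
\end{lemma}

\begin{proof}
By smoothing and scaling, we may assume that $\nu(\{0\})>0$ and $\max_j|a_j|=1$. Then $\sigma^2=\kappa$. Write $z=z(u)=x+iy$. Since $W$ is central,
\[
K'(z)=\sum_j\frac{v_jz}{1-a_jz}=w\,(z-a|z|^2),\qquad w\coloneqq\sum_j\frac{v_j}{|1-a_jz|^2},
\]
where $a\in[-1,1]$ is a weighted average of the $a_j$. The Cauchy--Schwarz inequality gives $|K'(z)|^2\le\kappa|z|^2w$. From $dz/du=-1/K'(z)$ we get $dy/du=wy/|K'(z)|^2>0$. So we may use $y$ as the parameter, and
\begin{equation}\label{ode}
\frac{du}{dy}\le\frac{\kappa|z|^2}y,\qquad y\,\frac{dx}{dy}=a|z|^2-x .
\end{equation}

The angles $\theta_1=-\arg(1-z)$ and $\theta_2=\arg(1+z)$ lie in $(0,\pi)$ and tend to $0$ with $y$. By the second relation in~\eqref{ode},
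\[
\frac{d\theta_1}{dy}=\frac{1-2x+a|z|^2}{|1-z|^2}\le1,\qquad
\frac{d\theta_2}{dy}=\frac{1+2x-a|z|^2}{|1+z|^2}\le1 .
\]
Hence $\theta_1,\theta_2\le y$. Their cotangents are $(1-x)/y$ and $(1+x)/y$, so $|x|\le1-y\cot y$ as long as $y<\pi$. In that range \eqref{ode} and~\eqref{hprime} give $du/dy\le\kappa h'(y)$, and thus $u\le\kappa h(y)$. It follows that $\Im z(u)\ge h^{-1}(u/\kappa)$, which holds trivially when $y\ge\pi$. By Lemma~\ref{lem:curve} and~\eqref{hankel},
\[
f(0)\ge\frac1\pi\int_0^\infty e^{-u}h^{-1}(u/\kappa)\,du=\frac1\pi\int_0^\pi e^{-\kappa h(y)}\,dy=\frac{\ell(\kappa)}\sigma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
If a Gaussian quadratic $W$ has a log-concave distribution function $H$, then $\sigma f(0)\le2.3$.
\end{lemma}

\begin{proof}
We may assume $f(0)>0$. Concavity of $\log H$ gives $H(x)\le H(0)e^{xf(0)/H(0)}$. Since $W$ is centered,
\begin{equation}\label{cdf}
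\frac{\E|W|}2=\int_{-\infty}^0H(x)\,dx\le\frac{H(0)^2}{f(0)} .
\end{equation}
Lemma~\ref{lem:geometry} implies $\alpha(u)\le\sqrt u$. So by smoothing and Lemma~\ref{lem:curve},
\[
H(0)\le\frac12+\frac1\pi\int_0^\infty e^{-u}\sqrt u\,du=\frac12+\frac1{2\sqrt\pi}<0.783 .
\]
Next, by~\eqref{cgf},
\begin{equation}\label{modulus}
|\varphi(t)|^{-4}=\prod_j(1+a_j^2t^2)\exp\Big(\frac{2b_j^2t^2}{1+a_j^2t^2}\Big)\ge\prod_j(1+2v_jt^2)\ge1+2\sigma^2t^2 .
\end{equation}
Insert this in~\eqref{absmoment}, rescale, and integrate by parts:
\[
\E|W|\ge\frac{\sqrt2\,\sigma}\pi\int_0^\infty(1+t^2)^{-5/4}\,dt=\frac{2\sqrt2\;\Gamma(3/4)}{\sqrt\pi\;\Gamma(1/4)}\,\sigma>0.539\,\sigma .
\]
Now~\eqref{cdf} yields $\sigma f(0)\le2\cdot0.783^2/0.539<2.3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
By Proposition~\ref{prop:tilt}, each ratio equals $\sigma f(0)$ for a central Gaussian quadratic. Since $\ell$ is increasing, Lemma~\ref{lem:sharp} gives the lower bounds $\ell(1)=1/e$ at $s_0$ and $\ell(1/2)=1/\sqrt{\pi e}$ at $s_1$. The upper bounds follow from Lemma~\ref{lem:logconcave}, combined with Proposition~\ref{prop:frad} at $s_0$ and with Lemma~\ref{lem:upper} at $s_1$. Five examples prove the remaining claims.

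\smallskip\noindent\textbf{Example 1: $d=1$, $\gamma=1$ and $\lambda_1\to0$.}
Here $\log M$ and its derivatives tend to zero on $[0,1]$. So $s_0\to1/2$, $e^{F(s_0)}\to4$ and $F''(s_0)\to8$. Since $O_1\to1$, we get $O_1/A(s_0)\to1/\sqrt2$.

\smallskip\noindent\textbf{Example 2: $P,Q$ fixed and $\gamma\to\infty$.}
The equation $F'(s_0)=0$ gives $s_0\to1$ and $(1-s_0)\log\gamma\to1$. Hence $(1-s_0)e^{F(s_0)}\to e$ and $(1-s_0)^2F''(s_0)\to1$. Since $O_\gamma\to1$, we get $O_\gamma/A(s_0)\to1/e$.

\smallskip\noindent\textbf{Example 3: $d=1$, $\lambda_1=1$ and $\gamma\to\infty$.}
Since $(\log M)'(s_1)>\log\gamma$, we have $s_1\to2$ and $a_1\to\infty$. Write $W/a_1=g_1^2/2-1/2+Z$. The independent term $Z$ tends to zero in probability, and its density tends to zero uniformly outside $[-1/4,1/4]$. So the density of $W/a_1$ at $0$ tends to that of $g_1^2/2$ at $1/2$, which is $\sqrt{2/(\pi e)}$. As $\sigma/a_1\to1/\sqrt2$, we get $\sigma f(0)\to1/\sqrt{\pi e}$.

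\smallskip\noindent\textbf{Example 4: $d=1$, $\gamma=1$ and $\lambda_1\to\infty$.}
The equation $F'(s_0)=0$ reads
\[
\frac{a_1}2+\frac1{1-s_0}=\frac{\log(1+\lambda_1)}2+\frac1{s_0},\qquad\text{where }0<a_1<\frac1{1-s_0}.
\]
So $1/(1-s_0)$ has order $\log\lambda_1$, and $(1-s_0)a_1\to1$. Then $(1-s_0)W$ converges in law to a centered gamma variable of shape $3/2$. The densities at $0$ converge as well, by dominated convergence in~\eqref{inversion}. Thus $O_1/A(s_0)\to\ell(3/2)<1.03/e$.

\smallskip\noindent\textbf{Example 5: $\gamma=1$, $\Sigma_1=I_2$ and $\Sigma_2=\diag(t,1/t)$.}
Here $M(s)=(1-cs(s-1))^{-1/2}$ with $c=t+1/t-2$. Direct calculation gives $s_1(s_1-1)=2/(3c)$ and $A(s_1)=1/(2s_1-1)<1$. On the other hand, $D_1\to1$ as $t\to\infty$.
\end{proof}

\paragraph{Recovering the lower bound in~\eqref{dmr}.}
Take $\gamma=1$ and $\tau=s_1-1$, and let $a_1,\dots,a_d$ be as in~\eqref{coeffs}. Since $a_i-\lambda_i=\tau\lambda_ia_i$ and $F'(s_1)=0$,
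\[
\sum_i\tau^2\lambda_ia_i\le\tau\sum_i\big(a_i-\log(1+\lambda_i)\big)=2\tau\Big(\frac1{s_1}+\frac1\tau\Big)\le4 .
\]
The $i$th term on the left equals both $(\tau a_i)^2/(1+\tau a_i)$ and $(\tau\lambda_i)^2/(1-\tau\lambda_i)$, with positive denominators. So each of $x=\tau(\sum_ia_i^2)^{1/2}$ and $x=\tau\rho$ satisfies $x^2\le4(1+x)$, and hence $x<4.83$. It follows that $\tau^2F''(s_1)\le4.83^2/2+2<3.7^2$ and $s_1\le5.83/\min\{1,\rho\}$. Jensen's inequality gives $M(s_1)\ge1$, so Theorem~\ref{thm:same} yields
\[
\TV(P,Q)\ge\frac1{\sqrt{\pi e}}\cdot\frac1{3.7\,s_1}\ge\frac{\min\{1,\rho\}}{64}.
\]

\section{Dependence on the effective dimension: proof of Theorem~\ref{thm:kappa}}\label{sec:kappa}

The lower bound follows from Proposition~\ref{prop:tilt} and Lemma~\ref{lem:sharp}. For the upper bound, scale $W$ so that $\max_j|a_j|=1$. All $b_j$ vanish, so $\sum_ja_j^2=2\sigma^2=2\kappa$. Bernoulli's inequality gives $1+a_j^2t^2\ge(1+t^2)^{a_j^2}$, and then the identity in~\eqref{modulus} gives $|\varphi(t)|\le(1+t^2)^{-\kappa/2}$. If $\kappa>1$, then by~\eqref{inversion},
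\[
\sigma f(0)\le\frac{\sqrt\kappa}\pi\int_0^\infty(1+t^2)^{-\kappa/2}\,dt=\frac{\sqrt\kappa\;\Gamma((\kappa-1)/2)}{2\sqrt\pi\;\Gamma(\kappa/2)} .
\]
In the last display of the theorem, the lower bound comes from Binet's formula. The upper bound comes from the log-convexity of $\Gamma$, which gives $\Gamma((\kappa-1)/2)^2\le\Gamma(\kappa/2)^2/(\kappa/2-1)$ for $\kappa>2$. \qed

\section{The case of arbitrary means: proof of Theorem~\ref{thm:general}}\label{sec:general}

By Proposition~\ref{prop:tilt}, we must again bound $\sigma f(0)$ for the variable~\eqref{W}. At $s_0$, both bounds follow from Lemma~\ref{lem:logconcave} and Proposition~\ref{prop:frad}. At $s_1$, the upper bound follows from Lemmas~\ref{lem:logconcave} and~\ref{lem:upper}.

It remains to show that $\sigma f(0)\ge1/5$, which we do for every Gaussian quadratic. By smoothing, we may assume $\nu(\{0\})>0$. For $0\le\alpha<\pi/2$, convexity gives $\tan(\alpha/2)\le2\alpha/\pi$. So by Lemma~\ref{lem:geometry}, with $\alpha=\alpha(u)$,
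\[
\frac1{\cos\alpha}=1+\tan\alpha\,\tan\frac\alpha2\le1+\frac{2u}\pi,
\qquad\text{and hence}\qquad
\sigma\Im z(u)=\sigma|z(u)|\cos\alpha\ge\frac{\sqrt{2u}}{1+2u/\pi}.
\]
Let $U$ have the gamma density $2\sqrt{u/\pi}\,e^{-u}$, whose mean is $3/2$. Lemma~\ref{lem:curve} and Jensen's inequality give
\[
\sigma f(0)\ge\frac1{\sqrt{2\pi}}\,\E\frac1{1+2U/\pi}\ge\frac1{\sqrt{2\pi}\,(1+3/\pi)}>\frac15 ,
\]
which finishes the proof. \qed

\end{document}
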